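# Binomial Comparison for Random Matrices via a Golden–Thompson Inequality for 4-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-rate PAC-Bayesian bounds rest on Hoeffding's comparison of a bounded sum with a binomial variable. For random matrices, the standard comparison covers only exponential test functions, which loses an unbounded factor in tail probabilities. In this work, we prove that the Golden–Thompson inequality extends from the exponential to every $C^2$ function with a convex second derivative, and to no other $C^2$ function. As a result, one-step scalar comparisons for these functions transfer to matrices with constant one. For $d\times d$ summands between $0$ and $I$, each with conditional mean at most $pI$, the upper tail of the largest eigenvalue at an integer threshold is at most $4.47\,d$ times the binomial tail. This determines the worst case up to a universal factor. The same inequality gives a matrix Bentkus bound, and PAC-Bayesian meta-learning bounds for matrix-valued losses with bounded mean and variance under a fixed divergence budget. Its proof also gives Lieb–Thirring inequalities of order at least three with the semiclassical constant, for every nonnegative kinetic symbol whose sublevel sets have finite measure.

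## 1. Introduction

Many sharp generalization bounds begin by replacing losses with coin flips. Guan & Lu (2022) obtain their kl-bound and Catoni-bound for meta-learning from one such lemma: a sum of independent $[0,1]$-valued variables is dominated, for every convex test function, by the binomial variable with the same mean. The choice of test function matters. Exponentials give Chernoff's bound, whereas truncated powers recover the binomial tail up to a constant (Pinelis, 1998; Bentkus, 2004).

Many quantities in learning are matrices, including confusion matrices, error covariances and feature covariances. Their concentration is usually proved with the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ or with Lieb's concavity theorem (Ahlswede & Winter, 2002; Tropp, 2012). Both tools are specific to the exponential. For $K$ summands and a fixed deviation of their average, the resulting bound exceeds the tail of the natural diagonal example by a factor of order $\sqrt K$. These methods do not show whether noncommuting matrices can make use of that factor.

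This paper shows that they cannot, provided the mean of each summand is bounded separately. The reason is a deterministic trace inequality. If $A=\sum_ia_i\Pi_i$ and $B=\sum_jb_j\Gamma_j$ are spectral decompositions and $g''$ is convex, then

$$\operatorname{tr}g(A+B)\le\sum_{i,j}g(a_i+b_j)\operatorname{tr}(\Pi_i\Gamma_j).\tag{1}$$

The case $g=\exp$ is Golden–Thompson. On the right side, eigenvalues are added as ordinary numbers, so scalar comparison arguments apply.

Our main contributions are as follows:

(1) We characterize the $C^2$ functions that satisfy (1). For truncated cubes, which generate this class, we give an exact nonnegative remainder.

(2) We derive a comparison principle for independent or adapted matrix sums. It yields a matrix form of Hoeffding's lemma, and we show that three is the smallest truncated power for which that form holds.

(3) Under bounds on each summand's conditional mean or variance, we prove matrix Chernoff and Bennett-type bounds that are optimal within a factor $7.1$ at lattice thresholds, for every dimension and sample size.

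(4) We apply these results to PAC-Bayesian meta-learning with matrix-valued losses, and apply the proof method to Lieb–Thirring inequalities of order at least three.

## 2. Related Work

**Scalar Comparison Theory.** Binomial comparison goes back to Hoeffding (1956; 1963). Guan & Lu (2022) use the formulation of Berend & Tassa (2010). Eaton (1974) and Pinelis (1994; 1998) developed truncated powers as test functions, Talagrand (1995) studied the factor missing from exponential bounds, and Bentkus (2004) obtained binomial tail bounds for martingales. Our scalar majorants and our conversion from truncated moments to tails come from this literature.

**Matrix Concentration Theory.** Ahlswede & Winter (2002) introduced the matrix Laplace method. Our replacement argument follows theirs, with (1) in place of Golden–Thompson. Tropp (2012) needs only a bound on the *sum* of the means or variances, which is a weaker hypothesis than ours when the summands are heterogeneous. Later work covers exchangeable pairs (Mackey et al., 2014), unbounded martingales (Kroshnin & Suvorikova, 2024) and Lorentzian laws (Ercan, 2026). Bandeira et al. (2023) improve the bounds when noncommutativity is strong. We study the worst case instead, and Table 1 compares the conclusions.

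**Trace Inequalities.** The exponential case of (1) is due to Golden (1965) and Thompson (1965). The closest earlier result is that of Heinävaara (2026), who showed that classical convolution dominates free convolution exactly for test functions with nonnegative fourth derivative. That function class is therefore his. Inequality (1) holds for every fixed pair of matrices, and it recovers his comparison after a Haar rotation of $B$ and the limit $d\to\infty$. We are not aware of an earlier proof of (1).

**PAC-Bayesian Theory.** We use the meta-learning framework of Pentina & Lampert (2014), in which Guan & Lu (2022) and Zakerinia & Lampert (2025) proved fast rates. Morvant et al. (2012) treated confusion matrices through exponential matrix bounds. Our change of measure is the Hölder argument of Bégin et al. (2016) and Alquier & Guedj (2018).

*Table 1.* Bounds on $\mathbf P\{\lambda_{\max}(\sum_{k\le K}X_k)\ge x\}$ for independent $0\preceq X_k\preceq I$ and an integer $x\in(Kp,K]$. Here $\eta\sim\mathrm{Bin}(K,p)$.

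| Result | Dimension | Condition on means | Bound |
|---|---|---|---|
| Bentkus (2004) | $1$ | average equals $p$ | constant $\times\,\mathbf P(\eta\ge x)$ |
| Ahlswede & Winter (2002) | $d$ | i.i.d., mean $\preceq pI$ | $d\,e^{-K\,\mathrm{kl}(x/K,p)}$ |
| Tropp (2012) | $d$ | average $\preceq pI$ | $d\,e^{-K\,\mathrm{kl}(x/K,p)}$ |
| Theorem 4 (ours) | $d$ | $\mathbf EX_k\preceq p_kI$, $\sum_kp_k=Kp$ | $4.47\,d\,\mathbf P(\eta\ge x)$ |

## 3. Preliminary

Let $\mathbb H_d$ be the set of Hermitian $d\times d$ matrices, with the semidefinite order $\preceq$ and operator norm $\|\cdot\|$. Functions act on matrices through their eigenvalues. We write $x_\pm=\max\{\pm x,0\}$ and $c_3=2e^3/9<4.47$. The symbol $\mathrm{kl}$ denotes binary relative entropy. All maps are assumed measurable.

### 3.1. Comparison of Random Sums

The scalar result to be extended is the following.

**Lemma 1** *(Hoeffding, 1956; Berend & Tassa, 2010) Let $\xi_1,\dots,\xi_K$ be independent and $[0,1]$-valued, with average mean $p$. Let $\eta\sim\mathrm{Bin}(K,p)$. Then $\mathbf Eg(\sum_k\xi_k)\le\mathbf Eg(\eta)$ for every convex $g$.*

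**Definition 1** *(4-Convexity) A function $g\in C^2(\mathbb R)$ is 4-convex if $g''$ is convex.*

Examples are $e^{\lambda x}$ for real $\lambda$, and $|x|^q$, $(x-t)_+^q$ and $(t-x)_+^q$ for real $q\ge3$.

Throughout, $X_1,\dots,X_K\in\mathbb H_d$ are adapted to a filtration and $S=\sum_kX_k$. We write $\mathbf E_{k-1}$ for expectation under the conditional law given the past. For independent summands it is the ordinary expectation.

### 3.2. Meta-Learning with Matrix-Valued Losses

Tasks $D_1,\dots,D_n$ are drawn i.i.d. from an environment $\tau$. Given the tasks, the samples $S_i\sim D_i^m$ are independent. A fixed base learner maps a sample and a prior $P$ to a posterior $Q_i=Q(S_i,P)$. The loss $l(h,z)\in\mathbb H_d$ is positive semidefinite, for example the outer product of a regression residual.

Write $er(\cdot,D)$ and $\widehat{er}(\cdot,S_i)$ for the expected and empirical loss of a hypothesis or posterior. A hyper-posterior $\mathcal Q$ has transfer risk and empirical risk

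$$er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S'\sim D^m}\,er(Q(S',P),D),\qquad\widehat{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^n\widehat{er}(Q_i,S_i).$$

We measure complexity by the Rényi divergence $\mathcal K_{3/2}(\rho,\pi)=2\ln\mathbf E_\pi(\mathrm d\rho/\mathrm d\pi)^{3/2}$.

## 4. Theoretical Results

We first state the trace inequality and then derive comparison, tail and generalization bounds. Complete proofs are in the Appendix.

### 4.1. Golden–Thompson Inequality for 4-Convex Functions

**Theorem 1** *Let $g\in C^2(\mathbb R)$. Inequality (1) holds for all $d$ and all $A,B\in\mathbb H_d$ if and only if $g$ is 4-convex. Necessity already follows from $d=2$.*

*Proof Sketch.* Cubic polynomials give equality, so it suffices to bound $\operatorname{tr}(A-C)_+^3$. Truncate both matrices at a common level and follow the path $H_s=(A-s)_+-(C-s)_+$ from $A-C$ to $0$. Its negative derivative is at most the projection $\mathbf 1\{C\le s\}$. On the range of this projection, $H_s$ acts as $(A-s)_+$. Integrating in $s$ produces the right side of (1). ■

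The same path can be used for unbounded operators.

**Corollary 1** *Let $T:\mathbb R^N\to[0,\infty)$ have sublevel sets of finite measure. Let $V\ge0$ be bounded and vanish outside a set of finite measure. Then for every $\gamma\ge3$,*

$$\operatorname{tr}\big(V-T(-i\nabla)\big)_+^\gamma\le\frac1{(2\pi)^N}\iint\big(V(x)-T(\omega)\big)_+^\gamma\,\mathrm dx\,\mathrm d\omega.$$

This is a Lieb–Thirring inequality with the semiclassical constant. For $T=|\omega|^2$ it is known for $\gamma\ge3/2$ (Laptev & Weidl, 2000). Corollary 1 also covers every positive power of the Laplacian.

### 4.2. Comparison Theorems for Sums of Random Matrices

The right side of (1) equals $\sum_i\operatorname{tr}[\Pi_i\,g(a_iI+B)]$. Thus $B$ enters only through scalar translates, and the summands can be replaced one at a time.

**Theorem 2** *Let $g$ be 4-convex and let $\xi_1,\dots,\xi_K$ be independent real variables. Assume either that all variables are bounded, or that $g\ge0$ and every $\mathbf Eg(y+\xi_k)$ is finite. Suppose that, almost surely,*

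$$\mathbf E_{k-1}\,g(yI+X_k)\preceq\big(\mathbf Eg(y+\xi_k)\big)I\qquad\text{for all }k\text{ and all }y\in\mathbb R.\tag{2}$$

*Then $\mathbf E\operatorname{tr}g(S)\le d\,\mathbf Eg(\sum_k\xi_k)$.*

Equality holds for $X_k=\xi_kI$. Each instance of (2) involves one matrix, so it can be checked with scalar inequalities. The first application is the matrix form of Lemma 1.

**Theorem 3** *Let $0\preceq X_k\preceq I$, let $p_1,\dots,p_K\in[0,1]$ have average $p$, and let $\eta\sim\mathrm{Bin}(K,p)$. If $g$ is convex and 4-convex, then*

$$\mathbf E\operatorname{tr}g(S)\le d\,\mathbf Eg(\eta)\tag{3}$$

*under any one of the following conditions:*

- *(i) $\mathbf E_{k-1}X_k=p_kI$ for all $k$;*
- *(ii) $\mathbf E_{k-1}X_k\preceq p_kI$ for all $k$, and $g$ is nondecreasing;*
- *(iii) $\mathbf E_{k-1}X_k\succeq p_kI$ for all $k$, and $g$ is nonincreasing.*

*For each $0<q<3$, inequality (3) fails for some $g(x)=(x-t)_+^q$, even with $d=K=2$ and independent summands satisfying (i).*

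In particular, Lemma 1 does not extend to matrices for all convex functions. Theorem 2 also applies when no exponential moment exists.

**Corollary 2** *Let $q\ge3$ be real. Let the $\xi_k$ be independent and symmetric, with finite $q$-th moments. Suppose that each $X_k$ is conditionally symmetric and that $\mathbf E_{k-1}\mathbf 1_{(u,\infty)}(|X_k|)\preceq\mathbf P(|\xi_k|>u)I$ for all $u\ge0$. Then*

$$\mathbf E\operatorname{tr}|S|^q\le d\,\mathbf E\Big|\sum_k\xi_k\Big|^q.$$

### 4.3. Matrix Tail Bounds with Universal Constants

For $b,v>0$, let $\Xi$ be a sum of $K$ i.i.d. variables that equal $b$ with probability $v/(b^2+v)$ and $-v/b$ otherwise. Each has mean zero and variance $v$.

**Theorem 4** *Consider either of two settings:*

- *(a) $0\preceq X_k\preceq I$ and $\mathbf E_{k-1}X_k\preceq p_kI$, where the $p_k\in[0,1]$ have average $p\in(0,1)$. Let $Y\sim\mathrm{Bin}(K,p)$.*
- *(b) $X_k\preceq bI$, $\mathbf E_{k-1}X_k=0$ and $\mathbf E_{k-1}X_k^2\preceq vI$. Let $Y=\Xi$.*

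*Then for every real $t$ and every atom $x$ of $Y$,*

$$\mathbf E\operatorname{tr}(S-t)_+^3\le d\,\mathbf E(Y-t)_+^3,\tag{4}$$

$$\mathbf P\{\lambda_{\max}(S)\ge x\}\le\mathbf E\,\#\{i:\lambda_i(S)\ge x\}\le c_3\,d\,\mathbf P(Y\ge x).\tag{5}$$

*Conversely, for all $d,K$ and all $p$ (respectively $b,v$), some i.i.d. example satisfies*

$$\mathbf P\{\lambda_{\max}(S)\ge x\}\ge(1-e^{-1})\min\{1,\,d\,\mathbf P(Y\ge x)\}.$$

The worst-case probability is therefore determined within a factor $c_3/(1-e^{-1})<7.1$. In setting (a), with $x/K$ fixed in $(p,1)$, Stirling's formula shows that (5) improves the matrix Chernoff bound by a factor of order $\sqrt K$. When $\mathbf E_{k-1}X_k\succeq p_kI$, the lower tail follows by considering $I-X_k$.

For two standard models, the means or variances can be summed before taking the norm. Part (b) below uses the exchangeable-pair estimate of Mackey et al. (2014) instead of Theorem 1.

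**Proposition 1** *Inequalities (4) and (5) also hold in the following settings.*

- *(a) $X_k=\beta_kB_k$, with fixed $0\preceq B_k\preceq I$ and independent $\beta_k\sim\mathrm{Bernoulli}(p_k)$. Here $Y$ is Poisson with mean $\mu=\|\sum_kp_kB_k\|>0$, and $x$ is a nonnegative integer.*
- *(b) The $X_k$ are independent and centered, and $X_k^2\preceq A_k^2$ for fixed $A_k\in\mathbb H_d$. Here $Y\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=\|\sum_kA_k^2\|>0$, and $x$ is any real number.*

### 4.4. PAC-Bayesian Bounds with Matrix-Valued Losses

For $\delta\in(0,1)$, define the quantile bound (cf. Pinelis, 2014)

$$\varepsilon_K(b,v,\delta)=\frac1K\min_{t\in\mathbb R}\Big\{t+\big(\mathbf E(\Xi-t)_+^3/\delta\big)^{1/3}\Big\}.$$

Lemma 4 shows that it is never larger than Bernstein's bound, and that it is at most $x/K$ for any atom $x$ with $\mathbf P(\Xi\ge x)\le\delta/c_3$.

**Theorem 5** *Let $\zeta_1,\dots,\zeta_K$ be independent. For each $f\in\mathcal F$, let $L_k=L_k(f,\zeta_k)\succeq0$ satisfy $\mathbf EL_k\preceq bI$ and $\mathbf E(L_k-\mathbf EL_k)^2\preceq vI$. Put $r(f)=\frac1K\sum_kL_k$ and $R(f)=\mathbf Er(f)$. Fix a prior $\pi$, a budget $\kappa\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\rho$ with $\mathcal K_{3/2}(\rho,\pi)\le\kappa$ satisfies*

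$$\mathbf E_\rho R\preceq\mathbf E_\rho r+\varepsilon_K\big(b,v,\delta e^{-\kappa}/d\big)\,I.$$

The loss may be unbounded, and the bound holds in all directions at once. Applying it at the environment level and at the task level gives the meta-learning bound.

**Corollary 3** *Suppose that $er(h,D)\preceq bI$ and $\mathbf E_{z\sim D}(l(h,z)-er(h,D))^2\preceq vI$ for all hypotheses and tasks. Fix a hyper-prior $\mathcal P$, a budget $\kappa_0\ge0$ for the environment level, a budget $\kappa_1\ge0$ for the task level, and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$er(\mathcal Q)\preceq\widehat{er}(\mathcal Q)+\Big[\varepsilon_n\Big(b,\frac{b^2}4,\frac{\delta e^{-\kappa_0}}{2d}\Big)+\varepsilon_{nm}\Big(b,v,\frac{\delta e^{-\kappa_1}}{2d}\Big)\Big]I$$

*for every $\mathcal Q$ with $\mathcal K_{3/2}(\mathcal Q,\mathcal P)\le\kappa_0$ and $\mathcal K_{3/2}(\mathcal Q\times\prod_iQ_i,\ \mathcal P\times P^n)\le\kappa_1$.*

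Here $\mathcal P\times P^n$ draws $P\sim\mathcal P$ and then $n$ independent hypotheses from $P$. The measure $\mathcal Q\times\prod_iQ_i$ is defined in the same way.

## 5. Conclusions

This work identifies 4-convexity as the exact condition for the Golden–Thompson comparison among $C^2$ functions. The resulting replacement principle extends Hoeffding's binomial comparison to matrices and determines worst-case tails up to a universal constant. One part of the scalar lemma remains open. We do not know whether Theorem 3(ii) holds for general independent summands under the sole assumption $\sum_k\mathbf EX_k\preceq KpI$. Proposition 1 gives Poisson and Gaussian comparisons of this summed type in two special cases.

# APPENDIX

## A. Auxiliary Results

The first two lemmas are standard, and the third adapts the quantile bounds of Pinelis (2014). We include their short proofs.

**Lemma 2** *On any compact interval $[u,w]$, a 4-convex function has the form $g(x)=g_0(x)+\int(x-t)_+^3\,\mathrm d\nu(t)$, where $g_0$ is a polynomial of degree at most three and $\nu$ is a finite nonnegative measure on $[u,w]$.*

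*Proof.* Since $g''$ is convex on $\mathbb R$, its right derivative is finite and nondecreasing. Hence on $[u,w]$ the function $g''$ is affine plus $6\int(x-t)_+\,\mathrm d\nu(t)$, where $6\nu$ is the Stieltjes measure of that derivative on $(u,w]$. Integrate twice. ■

**Lemma 3** *(cf. Pinelis, 1998) Suppose that for some $\lambda>0$,*

$$\mathbf P(Y\ge u)\le\mathbf P(Y\ge x)\,e^{-\lambda(u-x)}\quad\text{for all }u\in\mathbb R.$$

*Then $t=x-3/\lambda$ satisfies $\mathbf E(Y-t)_+^3\le c_3(x-t)^3\,\mathbf P(Y\ge x)$.*

*The hypothesis holds at every $x$ for a nondegenerate Gaussian. It holds at every atom except the smallest for a nondegenerate binomial or Poisson variable, and for their increasing affine images.*

*Proof.* We have

$$\mathbf E(Y-t)_+^3=\int_t^\infty3(u-t)^2\,\mathbf P(Y\ge u)\,\mathrm du\le\frac{6e^3}{\lambda^3}\mathbf P(Y\ge x),$$

and $6e^3/\lambda^3=c_3(x-t)^3$.

A Gaussian tail is log-concave and strictly decreasing, so the tangent to its logarithm at $x$ gives the hypothesis. In the discrete cases, $G(j)=\mathbf P(Y\ge j)$ is log-concave on $\mathbb Z$, being the tail of a log-concave mass function. With $\lambda=\ln(G(x-1)/G(x))>0$, we get $G(j)\le G(x)e^{-\lambda(j-x)}$ for all integers $j$. For real $u$, use $\mathbf P(Y\ge u)=G(\lceil u\rceil)$. ■

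**Lemma 4** *The minimum defining $\varepsilon_K(b,v,\delta)$ is attained. If $x$ is an atom of $\Xi$ with $c_3\mathbf P(\Xi\ge x)\le\delta$, then $\varepsilon_K\le x/K$. Moreover,*

$$\varepsilon_K(b,v,\delta)\le\sqrt{\frac{2v\ln(1/\delta)}K}+\frac{b\ln(1/\delta)}{3K}.$$

*Proof.* The objective is continuous. Since $\delta<1$, it tends to $+\infty$ as $t\to\pm\infty$, so the minimum is attained. An atom $x$ as in the statement is not the smallest one, and the $t$ from Lemma 3 gives an objective value of at most $x$.

Now let $x=\sqrt{2Kv\ln(1/\delta)}+\frac b3\ln(1/\delta)$. Bernstein's estimate

$$\ln\mathbf Ee^{\lambda\Xi}\le\frac{Kv\lambda^2}{2(1-b\lambda/3)},\qquad0<\lambda<3/b,$$

provides a $\lambda>0$ with $\mathbf Ee^{\lambda(\Xi-x)}\le\delta$. Put $t=x-3/\lambda$. The inequality $(1+y/3)_+^3\le e^y$ gives $\mathbf E(\Xi-t)_+^3\le(x-t)^3\delta$. The objective at $t$ is again at most $x$. ■

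## B. Proof of the Trace Inequality

### B.1. An Identity for Truncated Cubes

**Proposition 2** *Let $A=\sum_ia_i\Pi_i$ and $C=\sum_jc_j\Gamma_j$ belong to $\mathbb H_d$. For $s\in\mathbb R$, put*

$$H_s=(A-s)_+-(C-s)_+,\qquad E_s=\mathbf 1\{A\le s\},\qquad F_s=\mathbf 1\{C\le s\}.$$

*Then*

$$\sum_{i,j}(a_i-c_j)_+^3\operatorname{tr}(\Pi_i\Gamma_j)-\operatorname{tr}(A-C)_+^3=3\int_{\mathbb R}\operatorname{tr}\big[(H_s)_+^2E_s+(H_s)_-^2F_s\big]\,\mathrm ds\ \ge0.$$

*Proof.* The path $H_s$ is continuous and piecewise affine. It equals $A-C$ when $s$ lies below both spectra, and $0$ when $s$ lies above both. Away from the eigenvalues of $A$ and $C$, its derivative is $E_s-F_s$. Since $x\mapsto x_+^3$ is continuously differentiable, the chain rule for traces gives

$$\operatorname{tr}(A-C)_+^3=3\int_{\mathbb R}\operatorname{tr}\big[(H_s)_+^2(F_s-E_s)\big]\,\mathrm ds.\tag{6}$$

Next, $(C-s)_+F_s=0$, so $H_sF_s=(A-s)_+F_s$. Taking squared Hilbert–Schmidt norms gives

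$$\operatorname{tr}[H_s^2F_s]=\operatorname{tr}[(A-s)_+^2F_s]=\sum_{i,j}(a_i-s)_+^2\,\mathbf 1\{c_j\le s\}\operatorname{tr}(\Pi_i\Gamma_j).$$

Because $3\int_c^\infty(a-s)_+^2\,\mathrm ds=(a-c)_+^3$, we obtain

$$\sum_{i,j}(a_i-c_j)_+^3\operatorname{tr}(\Pi_i\Gamma_j)=3\int_{\mathbb R}\operatorname{tr}[H_s^2F_s]\,\mathrm ds.\tag{7}$$

Subtract (6) from (7) and use $H_s^2=(H_s)_+^2+(H_s)_-^2$. The resulting integrand is nonnegative, because a product of two positive semidefinite matrices has nonnegative trace. ■

### B.2. Proof of Theorem 1

*Sufficiency.* For $r\in\{0,1,2,3\}$, cyclicity of the trace gives

$$\operatorname{tr}(A+B)^r=\sum_{\ell=0}^r\binom r\ell\operatorname{tr}(A^\ell B^{r-\ell})=\sum_{i,j}(a_i+b_j)^r\operatorname{tr}(\Pi_i\Gamma_j).$$

Thus (1) is an equality for polynomials of degree at most three. Proposition 2 with $C=tI-B$ proves (1) for $(x-t)_+^3$. Both sides of (1) are linear in $g$. Apply Lemma 2 on an interval containing all $a_i+b_j$ and the spectrum of $A+B$.

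*Necessity.* Fix $u<w$. Take $A=\operatorname{diag}(u,w)$ and $B=\epsilon\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Up to $O(\epsilon^4)$, the eigenvalues of $A+B$ are $u-\epsilon^2/(w-u)$ and $w+\epsilon^2/(w-u)$. The left side of (1) is therefore

$$g(u)+g(w)+\epsilon^2\,\frac{g'(w)-g'(u)}{w-u}+o(\epsilon^2).$$

All four overlaps $\operatorname{tr}(\Pi_i\Gamma_j)$ equal $1/2$, so the right side is

$$g(u)+g(w)+\epsilon^2\,\frac{g''(u)+g''(w)}2+o(\epsilon^2).$$

It follows that $\frac1{w-u}\int_u^wg''\le\frac12(g''(u)+g''(w))$ for all $u<w$. A continuous function that is not convex lies strictly above its chord on the interior of some interval, which would violate this inequality. Hence $g''$ is convex. ■

### B.3. Proof of Corollary 1

Let $A$ be multiplication by $V$, let $C=T(-i\nabla)$, and let $L=\|V\|_\infty$. For $s\in[0,L]$, define $H_s,E_s,F_s$ as in Proposition 2. The operators $H_s$ are self-adjoint on the domain of $C$ and bounded above. They satisfy $\|H_s-H_{s'}\|\le2|s-s'|$, $H_0=A-C$ and $H_L\preceq0$.

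We first show that the positive spectrum of $H_s$ is discrete. The operator $(A-s)_+^{1/2}F_L$ is Hilbert–Schmidt. For unit vectors $\psi_n$ in the domain that converge weakly to zero, it follows that

$$\langle\psi_n,(A-s)_+\psi_n\rangle\le(L-s)\|(I-F_L)\psi_n\|^2+o(1)\le\langle\psi_n,(C-s)_+\psi_n\rangle+o(1).$$

By Weyl's criterion, $H_s$ has no positive essential spectrum.

Fix an integer $r\ge1$. Let $\Lambda(s)$ be the sum of the cubes of the $r$ largest positive eigenvalues of $H_s$, padded with zeros if necessary. By the min–max principle, $\Lambda$ is Lipschitz, and $\Lambda(L)=0$.

Let $\psi_i$ be orthonormal eigenvectors for the positive eigenvalues $\lambda_i$ counted in $\Lambda(s)$. Min–max and Jensen's inequality give $\Lambda(s')\ge\sum_i\langle\psi_i,H_{s'}\psi_i\rangle_+^3$, with equality at $s'=s$. By dominated convergence, the right derivative of $\langle\psi_i,H_{s'}\psi_i\rangle$ at $s$ is $\langle\psi_i,(E_s-F_s)\psi_i\rangle$. Wherever $\Lambda$ is differentiable, we therefore have

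$$-\Lambda'(s)\le3\sum_i\lambda_i^2\|F_s\psi_i\|^2=3\sum_i\|F_sH_s\psi_i\|^2=3\sum_i\|F_s(A-s)_+\psi_i\|^2\le3\|F_s(A-s)_+\|_{\mathrm{HS}}^2.$$

By Plancherel's theorem,

$$\|F_s(A-s)_+\|_{\mathrm{HS}}^2=(2\pi)^{-N}\iint(V(x)-s)_+^2\,\mathbf 1\{T(\omega)\le s\}\,\mathrm dx\,\mathrm d\omega.$$

Integrating over $s\in[0,L]$ and letting $r\to\infty$ proves the case $\gamma=3$. For $\gamma>3$, follow Aizenman & Lieb (1978): apply that case to $T+u$ and integrate against $u^{\gamma-4}\,\mathrm du$ over $u>0$. ■

## C. Proofs of the Comparison Theorems

**Proof of Theorem 2.** Take the $\xi_k$ independent of the whole filtration, and put

$$W_k=\sum_{i\le k}X_i+\sum_{i>k}\xi_iI,\qquad A=\sum_{i<k}X_i+\sum_{i>k}\xi_iI.$$

Then $W_k=A+X_k$ and $W_{k-1}=A+\xi_kI$. Condition on the past before time $k$ and on $\xi_{k+1},\dots,\xi_K$. This fixes $A=\sum_ia_i\Pi_i$ and leaves the conditional law of $X_k$ unchanged. Theorem 1 and (2) give

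$$\begin{aligned}\mathbf E_{k-1}\operatorname{tr}g(A+X_k)&\le\sum_i\operatorname{tr}\big[\Pi_i\,\mathbf E_{k-1}g(a_iI+X_k)\big]\\&\le\sum_i\operatorname{tr}(\Pi_i)\,\mathbf E_{\xi_k}g(a_i+\xi_k)=\mathbf E_{\xi_k}\operatorname{tr}g(A+\xi_kI).\end{aligned}$$

Taking expectations is justified by boundedness or by nonnegativity, and gives $\mathbf E\operatorname{tr}g(W_k)\le\mathbf E\operatorname{tr}g(W_{k-1})$. Finally, $W_K=S$ and $W_0=(\sum_k\xi_k)I$. ■

**Proof of Theorem 3.** Convexity on $[y,y+1]$ gives

$$g(yI+X_k)\preceq g(y)I+\big(g(y+1)-g(y)\big)X_k.$$

Under each of (i)–(iii), this implies (2) with $\xi_k\sim\mathrm{Bernoulli}(p_k)$. Theorem 2 and Lemma 1 then prove (3).

For the last assertion, let $\Pi,\Gamma$ project onto two lines in $\mathbb R^2$ at angle $\pi/4$. Choose $X_1$ uniformly from $\{\Pi,I-\Pi\}$ and, independently, $X_2$ uniformly from $\{\Gamma,I-\Gamma\}$. Both means are $I/2$, and $S$ always has eigenvalues $1\pm1/\sqrt2$. The uniform law on these two points has the same first three moments as $\eta\sim\mathrm{Bin}(2,1/2)$.

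Let $\phi(x)=(x+1)^{5/2}$, and let $\phi_0$ be the cubic that matches $\phi$ and $\phi'$ at the two eigenvalues. Since $\phi^{(4)}<0$ on $[0,2]$, the Hermite remainder formula gives $\phi<\phi_0$ at $0$, $1$ and $2$. Hence

$$2\,\mathbf E\phi(\eta)<2\,\mathbf E\phi_0(\eta)=\mathbf E\operatorname{tr}\phi_0(S)=\mathbf E\operatorname{tr}\phi(S).$$

The same argument applies to $(x+1)^q$ for every $q\in(2,3)$. For $0<q\le2$, the function $\phi$ is a positive multiple of $\int_{-1}^\infty(x-t)_+^q(t+1)^{3/2-q}\,\mathrm dt$ on $[0,2]$. So (3) must fail for $(x-t)_+^q$ at some $t$. ■

**Proof of Corollary 2.** Let $g(x)=|x|^q$ and fix $y$. By convexity, $\phi(u)=\frac12(g(y+u)+g(y-u))$ is nondecreasing for $u\ge0$. Symmetry and the tail assumption give

$$\mathbf E_{k-1}g(yI+X_k)=\phi(0)I+\int_0^\infty\phi'(u)\,\mathbf E_{k-1}\mathbf 1_{(u,\infty)}(|X_k|)\,\mathrm du\preceq\big(\mathbf E\phi(|\xi_k|)\big)I.$$

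Since $\mathbf E\phi(|\xi_k|)=\mathbf Eg(y+\xi_k)$, Theorem 2 applies. ■

## D. Proofs of the Tail Bounds

**Proof of Theorem 4.** In setting (a), inequality (4) is Theorem 3(ii).

In setting (b), fix $y$ and put $\phi(u)=(y+u-t)_+^3$ and $a=-v/b$. Let $\phi_0$ be the quadratic that matches $\phi$ at $a$ and $b$, and matches $\phi'$ at $a$. In divided-difference notation,

$$\phi(u)-\phi_0(u)=\phi[a,a,b,u]\,(u-a)^2(u-b)\le0\qquad(u\le b),$$

because $\phi''$ is nondecreasing. The leading coefficient of $\phi_0$ is $\phi[a,a,b]$, which is nonnegative because $\phi$ is convex. If $\xi$ is one summand of $\Xi$, then

$$\mathbf E_{k-1}\phi(X_k)\preceq\mathbf E_{k-1}\phi_0(X_k)\preceq\big(\mathbf E\phi_0(\xi)\big)I=\big(\mathbf E\phi(\xi)\big)I.$$

Theorem 2 now gives (4).

For $t<x$, the number of eigenvalues of $S$ that are at least $x$ is bounded by $\operatorname{tr}(S-t)_+^3/(x-t)^3$. Thus (4) and Lemma 3 give (5). At the smallest atom, (5) is trivial.

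For the converse, take diagonal summands with i.i.d. diagonal entries, distributed as $\mathrm{Bernoulli}(p)$ in (a) and as $\xi$ in (b). The eigenvalues of $S$ are then $d$ independent copies of $Y$. With $\alpha=\mathbf P(Y\ge x)$,

$$\mathbf P\{\lambda_{\max}(S)\ge x\}=1-(1-\alpha)^d\ge(1-e^{-1})\min\{1,d\alpha\}.\qquad■$$

**Proof of Proposition 1.** By Lemma 3, it suffices to prove (4). Put $g(x)=(x-t)_+^3$.

(a) A convex function $\phi$ satisfies $\phi(j)\ge\phi(0)+j(\phi(1)-\phi(0))$ at all integers $j\ge0$. Since $\operatorname{tr}g$ is convex, replacing each $\beta_k$ by an independent Poisson variable with mean $p_k$ cannot decrease $\mathbf E\operatorname{tr}g(S)$.

Let $\Lambda=\sum_kp_k$, so that $\Lambda\ge\mu$. The new sum has the law of a sum of $J\sim\mathrm{Poisson}(\Lambda)$ i.i.d. matrices, each obtained by selecting $B_k$ with probability $p_k/\Lambda$. Their mean is at most $(\mu/\Lambda)I$. Given $J$, Theorem 3 compares this sum with $\mathrm{Bin}(J,\mu/\Lambda)$. Averaging over $J$ gives $\mathrm{Poisson}(\mu)$.

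(b) Let $f$ have a nonnegative convex derivative. The trapezoid inequality gives

$$(u-w)(f(u)-f(w))\le\tfrac12(u-w)^2(f'(u)+f'(w)).$$

Sum this over the eigenvalues of $U,W\in\mathbb H_d$, weighting by the overlaps of their spectral projections. As in Mackey et al. (2014), this yields

$$\operatorname{tr}[(U-W)(f(U)-f(W))]\le\tfrac12\operatorname{tr}[(U-W)^2(f'(U)+f'(W))].$$

Let $S^{(k)}$ be $S$ with $X_k$ replaced by an independent copy $X_k'$. By exchangeability,

$$\begin{aligned}\mathbf E\operatorname{tr}[Sf(S)]&=\tfrac12\sum_k\mathbf E\operatorname{tr}\big[(X_k-X_k')(f(S)-f(S^{(k)}))\big]\\&\le\tfrac12\sum_k\mathbf E\operatorname{tr}\big[(X_k^2+\mathbf EX_k^2)f'(S)\big]\le\sigma^2\,\mathbf E\operatorname{tr}f'(S).\end{aligned}\tag{8}$$

Take $Y\sim\mathcal N(0,\sigma^2)$ independent of $S$, and put $U_\theta=S\cos\theta+YI\sin\theta$ for $\theta\in[0,\pi/2]$. Gaussian integration by parts gives

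$$\frac{\mathrm d}{\mathrm d\theta}\mathbf E\operatorname{tr}g(U_\theta)=\sin\theta\,\Big(\sigma^2\cos\theta\,\mathbf E\operatorname{tr}g''(U_\theta)-\mathbf E\operatorname{tr}[Sg'(U_\theta)]\Big).$$

Applying (8) conditionally on $Y$, with $f(u)=g'(u\cos\theta+Y\sin\theta)$, shows that this derivative is nonnegative. Comparing $\theta=0$ with $\theta=\pi/2$ proves (4). ■

## E. Proofs of the PAC-Bayesian Bounds

**Proof of Theorem 5.** For fixed $f$, the matrices $X_k=\mathbf EL_k-L_k$ satisfy setting (b) of Theorem 4. Their sum is $S_f=K(R(f)-r(f))$. Let $t$ attain the minimum in $\varepsilon_K(b,v,\delta e^{-\kappa}/d)$. This $t$ does not depend on the data. By (4), Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\mathbf E_{f\sim\pi}\operatorname{tr}(S_f-t)_+^3\le d\,\mathbf E(\Xi-t)_+^3/\delta.$$

On this event, convexity of $\lambda_{\max}$ and Hölder's inequality give, for every admissible $\rho$,

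$$\begin{aligned}\lambda_{\max}(\mathbf E_\rho S_f)&\le t+\mathbf E_\rho(\lambda_{\max}(S_f)-t)_+\\&\le t+e^{\kappa/3}\big(\mathbf E_\pi\operatorname{tr}(S_f-t)_+^3\big)^{1/3}\le K\,\varepsilon_K(b,v,\delta e^{-\kappa}/d).\qquad■\end{aligned}$$

**Proof of Corollary 3.** Put $\widetilde{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_ier(Q_i,D_i)$.

At the environment level, apply Theorem 5 with $f=P$, $\zeta_i=(D_i,S_i)$ and $L_i=er(Q(S_i,P),D_i)$. Here $0\preceq L_i\preceq bI$. Writing $M=\mathbf EL_i$, the variance is at most $bM-M^2\preceq(b^2/4)I$. This bounds $er(\mathcal Q)-\widetilde{er}(\mathcal Q)$ with failure probability at most $\delta/2$.

At the task level, condition on $D_1,\dots,D_n$. Apply Theorem 5 to the $nm$ independent examples, with $f=(P,h_1,\dots,h_n)$, losses $l(h_i,z_{ij})$, prior $\mathcal P\times P^n$ and posterior $\mathcal Q\times\prod_iQ_i$. This bounds $\widetilde{er}(\mathcal Q)-\widehat{er}(\mathcal Q)$ with failure probability at most $\delta/2$. A union bound completes the proof. ■
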